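# ESTIMATING DURATION DEPENDENCE FROM INTEGER DURATIONS

Claude

*Autonomous unpublished manuscript*

ABSTRACT: This paper determines how well the shape $\alpha$ of a mixture of Weibulls can be estimated when durations are recorded in whole periods and the mixing distribution is unknown. Shapes above 1 are not identified, even among mixing distributions with bounded support. Suppose that shape and scale lie in compact intervals, with $\alpha\le\alpha_1\le1$, and that the mixing variable $\theta$ has mean one. Under a known bound on $E\theta^q$, $q>1$, we find the asymptotic minimax risk with its constant. Its order is $(\log n)^{-(q-1)(1-\alpha_1)}$ for $\alpha_1<1$ and $(\log\log n)^{-(q-1)}$ for $\alpha_1=1$. Under a known bound on $E\exp(\rho\theta^p)$, a polynomial rate is attainable if and only if $p(1-\alpha_1)\ge1$.

ABBREVIATED TITLE: Integer Durations.

KEY WORDS: Mixing distributions; grouped durations; Müntz polynomials; identification; minimax risk.

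## 1. Introduction

Separating duration dependence from unobserved heterogeneity has been a central problem of duration analysis since Lancaster (1979). Its standard example is the mixture of Weibulls,

$$S(t)=P(T>t)=L_G(\lambda t^\alpha),\qquad L_G(s)=\int e^{-s\theta}\,dG(\theta),\tag{1}$$

where $G$ is an unknown distribution on $(0,\infty)$ with mean one. Durations are usually recorded in whole weeks or months. Honoré (1989) pointed out that this does not prevent estimation of $G$ when the baseline hazard is a known constant, because the values of $S$ at the integers give the integral of every polynomial in $e^{-\lambda\theta}$. Here we determine what the same values reveal about $\alpha$.

The idea is that $n$ integer durations resolve $G$ up to a *horizon* $\theta=K_n$, and beyond it show only the total mass. For $\alpha>1$ the horizon stays bounded. Otherwise it is

$$K_n(\alpha,\lambda)=\begin{cases}\kappa(\alpha)\lambda^{-1}\big(\tfrac12\log n\big)^{1-\alpha}&\text{for }\alpha<1,\\[2pt] 2\lambda^{-1}\log\log n&\text{for }\alpha=1,\end{cases}\tag{2}$$

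where

$$\kappa(\alpha)=\frac{2D^\alpha}{\pi(1-\alpha)},\qquad D=\pi^{3/2}\,\frac{\Gamma(\frac1{2\alpha}+\frac12)}{\Gamma(\frac1{2\alpha})}.$$

A change in $\alpha$ can be offset by giving $G$ a heavy right tail. The attainable accuracy therefore depends on how much mass the assumptions on $G$ permit near the horizon.

This leads to three results.

First, every mixture (1) is reproduced exactly on the integers by one with any given shape above $\max(\alpha,1)$ and a mixing distribution with bounded support. Such data never exclude increasing hazards, and a covariate with finitely many values does not change this.

Second, suppose that $\alpha$ and $\lambda$ lie in compact intervals with upper endpoints $\alpha_1\le1$ and $\lambda_1$, and that $E\theta^q\le M$ for known $q,M>1$. Then the minimax mean absolute error for $\alpha$ is asymptotic to

$$\frac{\alpha_1(q-1)(M-1)}{2q}\,K_n(\alpha_1,\lambda_1)^{1-q}.$$

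Third, suppose that the moment bound is replaced by a bound on $E\exp(\rho\theta^p)$. Then the risk is $n^{-1/2+o(1)}$ if $p(1-\alpha_1)>1$. If $p(1-\alpha_1)<1$, it decays more slowly than every power of $n$, and we find its logarithm to first order. On the boundary the rate is polynomial, but we do not find its exponent.

Earlier results on $\alpha$ mostly concern exact durations. There a finite mean gives identification (Elbers and Ridder (1982), Heckman and Singer (1984)). With a second moment, the estimator of Honoré (1990) comes arbitrarily close to the rate $n^{-1/3}$, which cannot be improved (Ishwaran (1996)). Horowitz (1999) obtains polynomial rates with covariates and an unrestricted baseline. Our second result shows that rounding replaces $n^{-1/3}$ by $1/\log\log n$ when constant hazards are allowed and increasing ones are ruled out.

For grouped durations with covariates, Ridder (1990), Bierens (2008) and Brinch (2011) study identification, and Bierens proves consistency. For known kernels, Roueff and Rydén (2005) and Rebafka and Roueff (2015) obtain optimal rates for polynomial estimators of the mixing density. Brown and Grabovsky (2024) study the related problem of extrapolating a Laplace transform from an interval. We know of no published rate for $\alpha$ from integer durations.

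Several ingredients are borrowed. The confounding of powers by a stable factor is described by Hougaard (1986) and Ridder (1990). Müntz's condition for determining a Laplace transform is classical (Feller (1968)), and inequality (6) below is of a type found in Borwein and Erdélyi (1995). Section 6 uses the constrained equilibrium measures of Rakhmanov (1996), with a superposition device as in Buyarov and Rakhmanov (1999). The reduction of a minimax problem to pairs of models follows Donoho and Liu (1991).

Section 2 sets out notation. Section 3 establishes the horizon for a general set of observation points, and Section 4 applies it to identification. Section 5 finds how much duration dependence a given horizon conceals. Section 6 derives (2), and Section 7 gives the minimax risk. Section 8 treats confidence intervals and a binary covariate.

## 2. Müntz Polynomials and Stable Laws

The letters $C$ and $c$ denote positive constants that may change between occurrences. Dependence on $n$ is usually suppressed. The two classes of mixing distributions on $(0,\infty)$ are

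$$\mathcal M=\{G:E\theta=1,\ E\theta^q\le M\},\qquad q>1,\ M>1,$$

$$\mathcal E=\{G:E\theta=1,\ E\exp(\rho\theta^p)\le M\},\qquad p,\rho>0,\ M>e^\rho.$$

Write $M_G=\int\theta^q\,dG$.

Fix $a>0$. A *set of nodes* is a set $A\subset[a,\infty)$ with $\sum_{s\in A}1/s<\infty$. Put

$$K(A)=\sum_{s\in A}\frac2s,\qquad B_A(z)=\prod_{s\in A}\frac{s-z}{s+z}.$$

We use Blaschke's theorem in the following form. If $f$ is analytic with $|f|\le C$ in $\operatorname{Re}z>0$ and vanishes on $A$, then $|f|\le C|B_A|$. If it vanishes on a subset of $[a,\infty)$ with $\sum 1/s=\infty$, then $f=0$.

A *Müntz polynomial* over a finite $A$ is a real function $\psi(\theta)=c_0+\sum_{s\in A}c_se^{-s\theta}$. Its integral against $G$ depends only on the values of $L_G$ on $A$. When the exponentials are orthonormalized in $L_2(0,\infty)$, the distance from $\sqrt{2s}\,e^{-s\theta}$ to the span of those indexed by $A$ is $|B_A(s)|$. This motivates two definitions:

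- $A$ is *$\varepsilon$-separated* if $|B_{A\setminus\{s\}}(s)|\ge\varepsilon$ for all $s\in A$.
- $A$ *$\varepsilon$-covers* a set $E$ if $|B_A|\le\varepsilon$ on $E$.

Every finite $E$ has a subset with both properties. To see this, maximize

$$\varepsilon^{-|A|}\prod_{s,t\in A,\ s<t}\frac{t-s}{t+s}$$

over $A\subset E$, and compare the maximizer with the sets obtained by deleting or adding one point.

For $0<r<1$ we always write $\delta=1-r$. Let $Z$ be the positive stable variable with $Ee^{-sZ}=e^{-s^r}$. If $\theta\sim G$ is independent of $Z$, then

$$W=(\tau\theta)^{1/r}Z\quad\text{has Laplace transform}\quad L_G(\tau s^r).\tag{3}$$

The density of $Z$ is (Feller (1971), Section XVII.6)

$$f_r(x)=\frac1\pi\sum_{j\ge1}(-1)^{j+1}\frac{\Gamma(jr+1)}{j!}\sin(\pi jr)\,x^{-jr-1}.$$

Since $|\sin\pi jr|\le j\sin\pi r$ and $\Gamma(jr+1)\le j!$, we have, uniformly in $r$ and in $x^r\ge2$,

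$$f_r(x)=d_r\,x^{-1-r}\big(1+O(x^{-r})\big),\qquad d_r=\frac{\Gamma(1+r)\sin\pi r}{\pi}.\tag{4}$$

As $r\to1$, $d_r\sim\delta$. Also $E(e^{-Z}-e^{-1})^2=e^{-2^r}-e^{-2}\le C\delta$, so $Z\to1$ in probability. Chebyshev's inequality and (4) give, for fixed $\eta>0$,

$$P(Z>x)\le C\delta x^{-r}\qquad\text{for }x\ge1+\eta,\ r\ge\tfrac12.\tag{5}$$

## 3. The Horizon

We first show that mass lying beyond $K(A)$ can be moved back without changing the Laplace transform on $A$.

Fix $\eta\in(0,1)$. Let $A$ be finite and $K\ge K(A)$. Let $\psi_0(\theta)=\sum_A c_se^{-s\theta}$, with Laplace transform $\hat\psi_0(z)=\sum_A c_s/(z+s)$. The ratio $\hat\psi_0/B_A$ has no poles in $\operatorname{Re}z\le0$ and vanishes at infinity. On the imaginary axis it is bounded by $\int_0^\infty|\psi_0|$, so the same bound holds in the left half-plane.

Consider the contour $z=-\sigma+iy$ with $\sigma=\gamma(a+|y|)$. On it, $|s+z|\ge s\big((1+\gamma^2)^{-1/2}-\gamma\big)$ for $s\ge a$. Fix $\gamma\in(0,1)$ so small that $|s+z|^2\ge s^2/(1+\eta)$. Then

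$$|B_A(z)|^2=\prod_{s\in A}\Big(1+\frac{4s\sigma}{|s+z|^2}\Big)\le e^{2\sigma(1+\eta)K}.$$

All poles of $\hat\psi_0$ lie to the left of the contour. Laplace inversion along it gives

$$|\psi_0(\theta)|\le Ce^{-\gamma a(\theta-(1+\eta)K)}\int_0^\infty|\psi_0|\qquad\text{for }\theta\ge(1+\eta)K+1.\tag{6}$$

Let $I=[\eta K,(1+4\eta)K]$, let $\|\cdot\|$ be the norm of $L_1(I)$, and put $c_1=\gamma a\eta/3$. Apply (6) to $\psi_0(\eta K+\cdot)$. Both the supremum and the integral of $|\psi_0|$ over $[(1+3\eta)K,\infty)$ are at most $Ce^{-3c_1K}\int_{\eta K}^\infty|\psi_0|$. For large $K$ they are therefore at most $e^{-2c_1K}\|\psi_0\|$.

Now suppose that $\psi=c_0+\psi_0$ is non-negative on $I$. Integrating over the last piece of $I$ of length $\eta K$, and then over all of $I$, gives

$$\eta K|c_0|\le\|\psi\|+e^{-2c_1K}\|\psi_0\|,\qquad \|\psi_0\|\le\|\psi\|+4K|c_0|.$$

Hence $\|\psi_0\|\le C\|\psi\|$ for large $K$. Since $\psi\ge0$ at the right endpoint of $I$, it follows that $\psi\ge-Ce^{-2c_1K}\|\psi\|$ to the right of $I$.

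Let $\mu$ be a measure on $[\eta K,\infty)$ with finite mass $|\mu|>0$ and with density at least $e^{-c_1K}|\mu|$ on $I$. For every such $\psi$ and large $K$,

$$\int\psi\,d\mu\ge\big(e^{-c_1K}-Ce^{-2c_1K}\big)|\mu|\,\|\psi\|\ge0.$$

By the separating hyperplane theorem, $(L_\mu(s)/|\mu|)_{s\in A}$ lies in the convex hull of the compact curve $\{(e^{-s\theta})_{s\in A}:\theta\in I\}$. So some measure $\nu$ on $I$ has mass $|\mu|$ and satisfies $L_\nu=L_\mu$ on $A$. For infinite $A$, take a weak limit along finite subsets.

Finally, $e^{\eta Kz}(L_\nu-L_\mu)(z)$ is bounded by $2|\mu|$ in the right half-plane. Blaschke's theorem completes the proof of the following lemma.

LEMMA 1. *There are $c_1,K_0>0$, depending only on $a$ and $\eta\in(0,1)$, with the following property. Let $A$ be a set of nodes, $K\ge\max(K(A),K_0)$ and $I=[\eta K,(1+4\eta)K]$. If a finite measure $\mu$ on $[\eta K,\infty)$ has density at least $e^{-c_1K}|\mu|$ on $I$, then some measure $\nu$ on $I$ of the same mass satisfies*

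$$|L_\nu(s)-L_\mu(s)|\le2|\mu|\,e^{-\eta Ks}|B_A(s)|\qquad\text{for all }s>0.$$

Next we show that Müntz polynomials resolve the range below $K(A)$. Consider a sequence of finite $\varepsilon$-separated sets of nodes with $K=K(A)\to\infty$, and integers $N\to\infty$ such that

$$\sum_{s\in A,\ s\le CN/K}\frac1s=o(K)\qquad\text{for every fixed }C.\tag{7}$$

Fix a smooth function $\varphi$ that vanishes on $(-\infty,x_0]$ and is constant on $[1-\eta,\infty)$, where $4\eta<x_0<1-\eta$. Put $h=\eta/N$ and

$$F(z)=\int e^{-zx}\varphi'(x)\,dx,\qquad Q(z)=\Big(\frac{\sinh hz}{hz}\Big)^N.$$

Thus $Q$ is the Laplace transform of a probability distribution on $[-\eta,\eta]$. For $x\ge0$ and any $\sigma>0$ define

$$\psi(Kx)=\frac1{2\pi i}\int_{\operatorname{Re}z=\sigma}e^{z(x+1)}B_A(z/K)\,Q(z)F(z)\,\frac{dz}z.\tag{8}$$

For $\operatorname{Re}z\le0$ we have $|e^zQ(z)F(z)|\le C(1+|z|)^{-2}$, so the contour can be closed to the left. The residues at $0$ and at the points $-Ks$ show that $\psi$ is a Müntz polynomial over $A$, with

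$$|c_s|\le\frac{C}{(1+Ks)^2\,|B_{A\setminus\{s\}}(s)|}\le\frac{C}{\varepsilon Ks}.$$

Hence $\sum_A|c_s|\le C/\varepsilon$.

Replacing $e^zB_A(z/K)Q(z)$ by 1 in (8) gives $\varphi(x)$. Therefore

$$|\psi(Kx)-\varphi(x)|\le\frac1{2\pi}\int\frac{|e^{iy}B_A(iy/K)Q(iy)-1|}{|y|}\,|F(iy)|\,dy.$$

Here $B_A(iy/K)=\exp\{-2i\sum_A\arctan(y/(Ks))\}$. The fraction is at most 2 and tends to zero for each $y\neq0$, so the integral tends to zero.

A much better bound holds for $x\le x_0-4\eta$. Take $\sigma=1/h=N/\eta$. On that line,

$$|e^{z(x+1)}F(z)|\le C(1+|z|)^{-2}e^{\sigma-4N},\qquad |Q(z)|\le(e/|hz|)^N\le e^N.$$

Where $|hz|\ge e^{1/\eta}$, we have $|B_A(z/K)Q(z)|\le e^{N-\sigma}$. On the rest of the line, $|z|/K=O(N/K)$, and (7) gives, for large $n$,

$$-\log|B_A(z/K)|\ge\frac\sigma K\sum_{s\in A}\frac{2s}{(s+|z|/K)^2}\ge(1-\eta)\sigma=\sigma-N.$$

In both cases the integrand in (8) is at most $C(1+|z|)^{-2}e^{-2N}$ in modulus. This proves the second lemma.

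LEMMA 2. *For $A$, $N$ and $\varphi$ as above, there are Müntz polynomials $\psi$ over $A$ with $\sum_A|c_s|\le C/\varepsilon$ such that, for large $n$ and uniformly in $x\ge0$,*

$$|\psi(Kx)-\varphi(x)|\le e^{-N}+o(1)\,1_{\{x>x_0-4\eta\}}.$$

## 4. Identification

Consider the general mixed proportional hazard model observed at the integers,

$$P(T>k\mid x)=L_G\big(\Lambda(k)\phi(x)\big),\qquad k=1,2,\dots$$

Let $E$ be the set of distinct values of $\Lambda(k)\phi(x)$, and assume $\inf E>0$. Fix $t>1$ and put $r=1/t$. The model $(\Lambda^t,\phi^t,H)$ generates the same data exactly when

$$L_H(s^t)=L_G(s)\qquad\text{for all }s\in E.\tag{9}$$

Suppose that (9) holds and $H$ has a finite mean. The function $L_H(z)-L_G(z^r)$ is bounded and analytic in the right half-plane. It is not identically zero, because $(1-L_G(z^r))/z\to\infty$ as $z\downarrow0$. Blaschke's theorem gives $\sum_Es^{-t}<\infty$.

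Conversely, suppose that this sum is finite, so that $A=\{s^t:s\in E\}$ is a set of nodes. By (4), the variable $W=\theta^{1/r}Z$ has density at least $cu^{-2}$ at all large $u$. For large $K$, Lemma 1 applies to the restriction $\mu$ of its law to $[\eta K,\infty)$. Replacing $\mu$ by $\nu$ produces a distribution $H$ with bounded support that satisfies (9). This establishes the following theorem.

THEOREM 1. *Let $G$ be any distribution on $(0,\infty)$, let $\inf E>0$, and let $t>1$. The following are equivalent:*

*(i) $\sum_{s\in E}s^{-t}<\infty$;*

*(ii) some $H$ with a finite mean satisfies (9);*

*(iii) some $H$ with bounded support satisfies (9).*

The mean of $H$ can be absorbed in the baseline. So if $x$ takes finitely many values and $\Lambda$ grows at least like a positive power of $k$, every sufficiently large multiple of the covariate effect $\log\phi$ fits the data.

In (1), every shape above $\max(\alpha,1)$ fits the data. Two different shapes in $(0,1]$ cannot both fit with finite means. Hence, when $\alpha\le1$ and only a finite mean is assumed, the identified set for the shape is exactly $\{\alpha\}\cup(1,\infty)$.

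## 5. Concealed Duration Dependence

We now ask how far $r$ can be from 1 when $H$ must stay in $\mathcal M$ or $\mathcal E$.

Fix a $G$ in the class that has bounded support and satisfies the class bound strictly. Consider sets of nodes $A$ and numbers $K\ge K(A)$ with $K\to\infty$. Assume that $\delta>0$ satisfies

$$\begin{aligned}&\delta\le\zeta K^{1-q}&&\text{for a fixed }\zeta<\tfrac{q-1}q(M-M_G),&&\text{in }\mathcal M,\\&\delta\le\exp(-\rho'K^p)&&\text{for a fixed }\rho'>\rho,&&\text{in }\mathcal E.\end{aligned}\tag{10}$$

In both cases $K^r\sim K$. By (4), $W=\theta^{1/r}Z$ has density $w(u)=d_ru^{-1-r}(1+O(u^{-r}))$ for $u\ge u_*$, where $u_*$ is a fixed number beyond the support of $G$.

Let $\mu$ have density $\eta^2w$ on $[\eta K,K)$ and $w$ on $[K,\infty)$. Its mass is asymptotic to $(1+\eta-\eta^2)\delta/K$, and its density on $I$ is at least $c\delta/K^2$. So Lemma 1 supplies a measure $\nu$. Let $Y$ have the law of $W$ with $\mu$ replaced by $\nu$. Then $Y\le(1+4\eta)K$, and $Y$ converges in law to $G$.

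For $\mathcal M$, splitting the expectation at $u_*$ gives

$$EY^q\le M_G+o(1)+\delta K^{q-1}\Big(\frac1{q-1}+(1+\eta)(1+4\eta)^q\Big).$$

If $\eta$ is small, the upper limit is below $M$.

For $\mathcal E$, take $\rho''\in(\rho,\rho')$ with $\int e^{\rho''\theta^p}dG<M$. Then

$$Ee^{\rho''Y^p}\le\int e^{\rho''\theta^p}dG+o(1)+C\delta e^{\rho''(1+4\eta)^pK^p},$$

and the last term tends to zero if $\eta$ is small.

In either case $\tau=EY\to1$ by uniform integrability, and the law $H$ of $Y/\tau$ eventually belongs to the class. Since $2|\mu|\le\delta$ for large $K$, we have the first half of the answer.

PROPOSITION 1. *Let $G$, $A$ and $K$ be as above, and assume (10). There are a fixed $\eta>0$, numbers $\tau\to1$ and, eventually, distributions $H$ in the class such that*

$$|L_H(\tau s)-L_G(s^r)|\le\delta e^{-\eta Ks}|B_A(s)|\qquad\text{for all }s>0.$$

For the converse, let $A$, $\varepsilon$, $K=K(A)$ and $N$ be as in Lemma 2. Let $G$ and $H$ vary with $n$ within the class, and let $H$ converge weakly to $H_\infty$. Suppose that $r<1$, $r\to1$, $\tau\to1$, and

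$$\max_{s\in A}|L_H(s)-L_G(\tau s^r)|\le\varepsilon\xi,\qquad e^{-N}+\xi=O(K^{-j})\ \text{ for every }j.\tag{11}$$

Let $V\sim H$, and let $W$ be as in (3). Take $\varphi\ge0$, not identically zero, in Lemma 2, and put $x_1=x_0-4\eta$. Since $|E\psi(W)-E\psi(V)|\le C\xi$,

$$E\varphi(W/K)\le E\varphi(V/K)+o(1)\big[P(V>x_1K)+P(W>x_1K)\big]+C(e^{-N}+\xi).$$

Conditionally on $\theta$ in a bounded set, (4) shows that $W/K$ has density $(1+o(1))\delta\theta K^{-r}x^{-1-r}$ on $x\ge x_0$. The class is uniformly integrable and $E\theta=1$, so

$$E\varphi(W/K)\ge(1-o(1))\,\delta K^{-r}\int\varphi(x)x^{-2}dx.$$

By (5), $P(W>x_1K)\le C\delta K^{-r}+P(\theta>u)$, where $u=\tau^{-1}\big(x_1K/(1+\eta)\big)^r$. Combining these inequalities,

$$\begin{aligned}(1-o(1))\,\delta K^{-r}\!\int\!\varphi(x)x^{-2}dx\le{}&E\varphi(V/K)+C(e^{-N}+\xi)\\&+o(1)\big[P(V>x_1K)+P(\theta>u)\big].\end{aligned}\tag{12}$$

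Both classes have a bounded moment of some order $q>1$, so the right side is $O(K^{-rq})$. Thus $\delta=O(K^{-r(q-1)})$, and again $K^r\sim K$.

For $\mathcal M$, choose $\varphi(x)\le\min(1,x)^q$ on $x\ge0$. By Fatou's lemma,

$$K^qE\varphi(V/K)\le E[V^q;V>x_0K]\le M_H-M_{H_\infty}+o(1).$$

The other terms on the right of (12) are $o(K^{-q})$. By taking $x_0$ and $\eta$ small, $\int\varphi(x)x^{-2}dx$ can be brought arbitrarily close to $\int_0^\infty\min(1,x)^qx^{-2}dx=q/(q-1)$.

For $\mathcal E$, choose $x_0=1-2\eta$ and apply Markov's inequality in (12). This gives the second half.

PROPOSITION 2. *Under the assumptions stated with (11), in the class $\mathcal M$,*

$$\limsup\delta K^{q-1}\le\frac{q-1}q\big(\limsup M_H-M_{H_\infty}\big)\le\frac{q-1}q(M-1).$$

*In the class $\mathcal E$, for every fixed $\rho'<\rho$ and all large $n$,*

$$\delta\le\exp(-\rho'K^p)+CK(e^{-N}+\xi).$$

## 6. The Horizon of the Integers

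In (1), the Laplace transform is observed at the points $\lambda k^\alpha$. Multiplying the nodes by $\lambda$ preserves separation and covering and divides $K(A)$ by $\lambda$, so take $\lambda=1$. Put

$$E_m(\alpha)=\{k^\alpha:k=1,2,\dots\}\cap[1,m].$$

Let $m\to\infty$ and $\alpha\to\bar\alpha\in(0,1)$. Let $A\subset E_m(\alpha)$ be $e^{-m}$-separated and $e^{-m}$-cover $E_m(\alpha)$.

Let $\sigma_m$ put mass $1/m$ at every lattice point $(k/m)^\alpha$, and let $\mu_m$ be its restriction to $m^{-\alpha}A$. Then

$$K(A)=m^{1-\alpha}\int\frac2t\,d\mu_m(t).$$

The measures $\sigma_m$ converge vaguely to the measure $\sigma$ with $\sigma(0,t]=t^{1/\bar\alpha}$.

Two points in an interval $[t,2t]$ contribute a factor of at most $1/3$ to the product defining separation. Hence $\mu_m[t,2t]\le2$. Also $\mu_m(0,t]\le t^{1/\alpha}$. These bounds make $1/t$ uniformly integrable at infinity and at zero. Along a subsequence, therefore, $\mu_m\to\mu\le\sigma$ vaguely and $\int t^{-1}d\mu_m\to\int t^{-1}d\mu<\infty$.

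To identify $\mu$, consider the potential

$$U^\mu(z)=\int\log\Big|\frac{z+t}{z-t}\Big|\,d\mu(t),\qquad\operatorname{Re}z>0.$$

It is continuous, and it tends to zero at nonzero points of the imaginary axis.

Suppose that lattice points $t_m$ tend to $t>0$. The potential of $\mu_m$ at $t_m$, with any mass at $t_m$ omitted, then tends to $U^\mu(t)$. Indeed, the spacing near $t$ is of order $1/m$, so points within a small distance $v$ contribute $O(v\log(1/v))$ uniformly in $m$. Separation therefore gives $U^\mu\le1$ on the support of $\mu$. Since $m^{1-\alpha}\to\infty$, covering gives $U^\mu\ge1$ on the support of $\sigma-\mu$.

Applying the maximum principle to restrictions of $\mu$ to compact intervals, and letting the intervals grow, extends the first inequality to the half-plane. Thus

$$\mu\le\sigma,\qquad U^\mu\le1,\qquad\mu=\sigma\ \text{ on }\{t>0:U^\mu(t)<1\}.\tag{13}$$

At most one measure with $\int t^{-1}d\mu<\infty$ satisfies (13). If $\mu'$ is another, then $\mu=\sigma\ge\mu'$ on the open set where $U^\mu<U^{\mu'}$. There $U^{\mu'}-U^\mu$ is bounded and subharmonic, with boundary values zero except possibly at $0$ and $\infty$. By the extended maximum principle the set is empty. By symmetry the potentials agree, and hence so do the measures.

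It remains to exhibit a solution. Let $\nu_b$ have density $2\pi^{-2}(t^2-b^2)^{-1/2}$ on $t>b$. Its potential has derivative $(2/\pi)(b^2-z^2)^{-1/2}$ on $(0,b)$ and equals $(2/\pi)\operatorname{Re}\arcsin(z/b)$. This is at most 1, with equality on $[b,\infty)$. Moreover $\int(2/t)\,d\nu_b=2/(\pi b)$.

With $D$ evaluated at $\bar\alpha$, put

$$b(v)=(v/D)^{\bar\alpha},\qquad\mu^*=\int_0^1\nu_{b(v)}\,dv.$$

The density of $\mu^*$ at $t$ is

$$\frac{2D}{\pi^2\bar\alpha}\int_0^{\min(t,b(1))}\frac{b^{1/\bar\alpha-1}}{\sqrt{t^2-b^2}}\,db\le\frac{t^{1/\bar\alpha-1}}{\bar\alpha},$$

with equality for $t\le b(1)$, by the beta integral. Its potential is at most 1 and equals 1 on $[b(1),\infty)$. So $\mu^*$ satisfies (13), and

$$\int\frac2t\,d\mu^*=\int_0^1\frac{2\,dv}{\pi b(v)}=\kappa(\bar\alpha).$$

Every subsequential limit equals $\mu^*$, which proves the next lemma.

LEMMA 3. *Let $m\to\infty$ and $\alpha\to\bar\alpha\in(0,1)$. If $A\subset E_m(\alpha)$ is $e^{-m}$-separated and $e^{-m}$-covers $E_m(\alpha)$, then $K(A)\sim\kappa(\bar\alpha)m^{1-\alpha}$.*

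Near $\alpha=1$, initial segments of the nodes suffice. For $0<\alpha\le1$, the inequality $\tanh(\alpha u)\ge\alpha\tanh u$, $u\ge0$, gives for each $j\le J$

$$\prod_{k\le J,\ k\ne j}\frac{|j^\alpha-k^\alpha|}{j^\alpha+k^\alpha}\ge\alpha^J\,\frac{2\,j!\,j!\,(J-j)!}{(J+j)!}\ge(\alpha/9)^J.\tag{14}$$

So for $\frac12\le\alpha\le1$, the set $A=\{k^\alpha:k\le m/3\}$ is $e^{-m}$-separated, and $K(A)\ge(2-o(1))\log m$. In the other direction, $E_m(1)$ covers itself and $K(E_m(1))\sim2\log m$.

## 7. Mixtures of Weibulls

The data are $n$ independent copies of $\lceil T\rceil$, where $T$ follows (1). The parameter space consists of $\alpha\in[\alpha_0,\alpha_1]$, $\lambda\in[\lambda_0,\lambda_1]$, and $G$ in one of the two classes, where $0<\alpha_0<\alpha_1$ and $0<\lambda_0<\lambda_1$. Let

$$R_n=\inf_{\hat\alpha}\ \sup_{\alpha,\lambda,G}E|\hat\alpha-\alpha|.$$

If $\alpha_1>1$, fix $\lambda\in(\lambda_0,\lambda_1)$. Apply Proposition 1 with $G$ the point mass at 1, with $A=\{\lambda k^{\alpha_1}:k\ge1\}$, and with one sufficiently large $K$. The models $(r\alpha_1,\lambda^r,G)$ and $(\alpha_1,\tau\lambda,H)$ lie in the parameter space and generate the same data. So $R_n$ is bounded away from zero.

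From now on assume $\alpha_1\le1$, and write $K_n=K_n(\alpha_1,\lambda_1)$.

*Lower bounds.* Put $s_k=\lambda k^\alpha$. Let $m\to\infty$, and let $A$ be $\lambda$ times a set that $e^{-m}$-covers $E_m(\alpha)$. Proposition 1 yields two models,

$$(r\alpha,\lambda^r,G)\qquad\text{and}\qquad(\alpha,\tau\lambda,H).\tag{15}$$

For large $n$, their survivor functions differ at each $k\ge1$ by at most $\delta e^{-m}e^{-\eta Ks_k/2}$. This follows from covering when $k^\alpha\le m$, and from $K\to\infty$ otherwise.

Since $s_{k-1}\ge s_k/2$ for $k\ge2$, the two probabilities of $\lceil T\rceil=k$ differ by at most $2\delta e^{-m}e^{-\eta Ks_k/4}$. Under the first model this probability is at least

$$(s_k^r-s_{k-1}^r)\int\theta e^{-\theta s_k^r}\,dG\ge ck^{-1}e^{-Cs_k}.$$

The chi-square divergence for one observation is therefore at most

$$C\delta^2e^{-2m}\sum_{k\ge1}k\,e^{(C-\eta K/2)s_k}=o(\delta^2e^{-2m}).$$

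If $\delta e^{-m}\le n^{-1/2}$, the total variation distance between the laws of the two samples tends to zero. When both models lie in the parameter space, the two-point inequality then gives

$$R_n\ge(1-o(1))\,\alpha\delta/2.\tag{16}$$

Take $\alpha=\alpha_1$, a fixed $\lambda\in(\lambda_0,\lambda_1)$, and $G$ the point mass at 1. Take $m=\frac12\log n$ and the covering set of Section 6, so that $K=K(A)\sim(\lambda_1/\lambda)K_n$. Choose $\delta$ with equality in (10). Letting $\lambda\uparrow\lambda_1$, and letting $\zeta$ or $\rho'$ approach its limit, gives

$$\liminf R_nK_n^{q-1}\ge\frac{\alpha_1(q-1)(M-1)}{2q}\ \text{ in }\mathcal M,\qquad\liminf\frac{\log R_n}{K_n^p}\ge-\rho\ \text{ in }\mathcal E.\tag{17}$$

In $\mathcal E$ with $p(1-\alpha_1)=1$, take instead $m=v\log n$ and $\delta=n^{-1/2+v}$. Since $K^p\le Cm$, condition (10) holds for small fixed $v>0$, and (16) gives $R_n\ge cn^{-1/2+v}$. In all cases $R_n\ge cn^{-1/2}$, because the Weibull family without heterogeneity is a regular parametric submodel.

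*The estimator.* Let $S_n$ be the empirical survivor function, and put $e_n=\sqrt{(\log n)/n}$. Let $I_n$ be the smallest closed interval containing the shapes of all models in the parameter space for which

$$\sup_{k\ge1}|S_n(k)-L_G(\lambda k^\alpha)|\le e_n.$$

Let $\hat\alpha$ be its midpoint, or $\alpha_1$ if no model qualifies. By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart (1990)), the true model qualifies with probability at least $1-2n^{-2}$. The risk of $\hat\alpha$ is thus at most $w_n/2+O(n^{-2})$. Here $w_n$ is the supremum of the difference in shape between two models whose survivor functions are within $2e_n$ on the integers.

Take any sequence of such pairs, written $(\alpha,\lambda,H)$ and $(r\alpha,\lambda',G)$ with $r<1$. With $\tau=\lambda'\lambda^{-r}$,

$$|L_H(s)-L_G(\tau s^r)|\le2e_n\qquad\text{for }s=\lambda k^\alpha,\ k\ge1.\tag{18}$$

Pass to a subsequence along which all parameters and both distributions converge, and let $\bar\alpha=\lim\alpha$. The limiting distributions have mean one. In the limit the left side of (18) vanishes, and $\sum k^{-\bar\alpha}=\infty$, so the two limiting transforms agree on $(0,\infty)$. Their behavior at zero shows that $r\to1$ and $\tau\to1$. It follows that $G$ and $H$ have the same limit.

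Fix a small $v>0$. Put $m=(\frac12-v)\log n$, $\varepsilon=e^{-m}$ and $\xi=2e_n/\varepsilon=n^{-v+o(1)}$. If $\bar\alpha<1$, let $A$ be $\lambda$ times the set in Lemma 3. If $\bar\alpha=1$, let $A=\{\lambda k^\alpha:k\le m/3\}$. In both cases $A$ is eventually $\varepsilon$-separated, and

$$(1-2v-o(1))K_n\le K(A)=K\le Cm.$$

Take $N=\lceil m/\log m\rceil$ if $\alpha_1<1$, and $N=\lceil\exp\sqrt{\log m}\,\rceil$ if $\alpha_1=1$. Condition (7) is checked as follows.

- If $\bar\alpha<1$, the nodes below $CN/K$ have index $k=o(m)$. They contribute $o(m^{1-\alpha})=o(K)$.
- If $\bar\alpha=1$, they eventually have $k\le N^2$. Because $k^{1-\alpha}$ is nondecreasing, their share of $K$ is at most $\sum_{k\le N^2}k^{-1}\big/\sum_{k\le m/3}k^{-1}$, which tends to zero.

Also $e^{-N}+\xi=O(m^{-j})$ for every $j$, so Proposition 2 applies. If $p(1-\alpha_1)<1$, then $m(e^{-N}+\xi)=o(\exp(-\rho K_n^p))$. The difference in shape is $\alpha\delta\le\alpha_1\delta$. Letting $v\downarrow0$ gives upper bounds matching (17), both in $\mathcal M$ and, when $p(1-\alpha_1)<1$, in $\mathcal E$.

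*Very light tails.* It remains to bound $\delta$ in $\mathcal E$ when $p(1-\alpha_1)\ge1$. Let $\psi$ be the distribution function of a sum of independent exponentials with rates $s_j=\lambda j^\alpha$, $j\le J$. It is the Müntz polynomial

$$\psi(\theta)=1-\sum_{j\le J}e^{-s_j\theta}\prod_{k\le J,\ k\ne j}\frac{s_k}{s_k-s_j}.$$

By (14), the absolute values of its coefficients sum to at most $C^J$. Bounding each exponential density by its rate gives

$$\psi(u)\le s_1\cdots s_J\,u^J/J!\le(CuJ^{\alpha_1-1})^J.$$

By Markov's inequality, $\psi(u)\ge\frac12$ for $u\ge2J/\lambda_0$. The probability $P(\theta\ge\frac12)$ is bounded below over the class, so (4) gives $E\psi(W)\ge c\delta/J$ for large $J$. On the other hand, $E\psi(V)\le\psi(u)+Me^{-\rho u^p}$ for every $u>0$. By (18),

$$\delta\le CJ\big[(CuJ^{\alpha_1-1})^J+e^{-\rho u^p}+C^Je_n\big].$$

If $p(1-\alpha_1)>1$, take $u=(\rho^{-1}\log n)^{1/p}$ and $J=\lceil\log n/\sqrt{\log\log n}\,\rceil$. This gives $\delta\le n^{-1/2+o(1)}$. If $p(1-\alpha_1)=1$, take $J$ to be a small multiple of $\log n$ and $u$ a small multiple of $J^{1-\alpha_1}$. This gives $\delta\le n^{-c}$.

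The main result is now proved.

THEOREM 2. *Consider model (1), observed through $\lceil T\rceil$, on the parameter space defined at the start of this section.*

*(a) If $\alpha_1>1$, then $\inf_nR_n>0$ in both $\mathcal M$ and $\mathcal E$.*

*(b) If $\alpha_1\le1$, then in $\mathcal M$,*

$$R_n\sim\frac{\alpha_1(q-1)(M-1)}{2q}\,K_n(\alpha_1,\lambda_1)^{1-q}.$$

*(c) If $\alpha_1\le1$, then in $\mathcal E$, for some $c>0$ and all large $n$,*

$$\begin{aligned}&R_n=\exp\{-(\rho+o(1))K_n(\alpha_1,\lambda_1)^p\}&&\text{if }p(1-\alpha_1)<1,\\&n^{-1/2+c}\le R_n\le n^{-c}&&\text{if }p(1-\alpha_1)=1,\\&R_n=n^{-1/2+o(1)}&&\text{if }p(1-\alpha_1)>1.\end{aligned}$$

*The estimator $\hat\alpha$, which uses knowledge of the parameter space, attains the upper bounds in (b) and (c).*

For example, gamma heterogeneity has tails of the type $p=1$. Over that class no polynomial rate is possible, and for $\alpha_1=1$ the risk is $(\log n)^{-2\rho/\lambda_1+o(1)}$.

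## 8. Confidence Intervals and Covariates

The slow rates also limit inference at a fixed model. Work in $\mathcal M$ with $\alpha_1\le1$. Fix a true model with $\alpha_0\le\alpha<\alpha_1$ and $\lambda_0<\lambda<\lambda_1$, and with $G$ of bounded support and $M_G<M$. Put

$$\ell_n=\frac{\alpha(q-1)(M-M_G)}q\,K_n(\alpha,\lambda)^{1-q}.$$

For a lower bound, take $K=(1+v)K_n(\alpha,\lambda)$ with $v>0$ fixed, $m=\frac12\log n$, and $\delta=\zeta K^{1-q}$. Use (15) with $(\alpha/r,\lambda^{1/r})$ in place of $(\alpha,\lambda)$. Lemma 3 gives $K(A)\le K$ for large $n$. The first model is then the true one. The second is asymptotically indistinguishable from it, and its shape is larger by $(1+o(1))\alpha\delta$. An interval with uniform asymptotic coverage $1-\omega$ must contain both shapes with probability at least $1-2\omega-o(1)$. Finally, $\alpha\delta/\ell_n$ can be made arbitrarily close to 1.

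For the length of $I_n$, consider pairs in (18) of which one member is the true model. The first conclusion of Proposition 2 shows that their shapes differ by $O((\log n)^{-c})$. Lemma 3 therefore gives $K\sim(1-2v)^{1-\alpha}K_n(\alpha,\lambda)$.

If the true model has the larger shape, then $H$ is fixed, and Proposition 2 makes the difference $o(\ell_n)$. If it has the smaller shape, then $H_\infty=G$, and letting $v\downarrow0$ bounds the difference by $(1+o(1))\ell_n$. The two arguments yield the last theorem.

THEOREM 3. *Fix a true model as above. For every $v>0$, any confidence interval for $\alpha$ with asymptotic coverage at least $1-\omega$, uniformly over the parameter space, has length at least $(1-v)\ell_n$ with probability at least $1-2\omega-o(1)$ under that model. The interval $I_n$ has coverage at least $1-2n^{-2}$ throughout the parameter space. Under the fixed model its length is at most $(1+o(1))\ell_n$ with probability tending to one.*

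Finally, suppose that a binary covariate is observed, with

$$P(T>k\mid x)=L_G(\lambda e^{\beta x}k^\alpha),\qquad x\in\{0,1\}.$$

Keep $G\in\mathcal M$ and $\alpha_1\le1$, and let $\beta$ range over a nondegenerate interval. Fix an interior $\beta\ne0$, and repeat the lower bound of Section 7 with the nodes $A\cup e^\beta A$ and with $K=(1+e^{-\beta})K(A)$. Give the two models in (15) the coefficients $r\beta$ and $\beta$. The chi-square bound holds in each group, so the minimax risk for $\beta$ is at least $cK_n^{1-q}$.

This lower bound passes to every larger family of baselines. In particular, take a randomized experiment with integer durations, an unknown nonincreasing baseline hazard, and a known positive bound on the variance of $\theta$. No estimator of the log hazard ratio converges uniformly faster than $1/\log\log n$. We do not claim a matching upper bound in that larger model.
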